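\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\EDD}{\mathrm{EDD}}
\newcommand{\qedb}{\hfill$\Box$\medskip}

\title{The Optimal Delay, up to Logarithmic Factors, for Online Detection of\\ Sparse Correlation Changes with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly a sparse change in a correlation network can be detected by a stopping rule that retains only $m$ bits between observations. The observations are independent $p$-dimensional Gaussian vectors with identity covariance before the change. After the change, $s\le p/4$ disjoint pairs of coordinates have correlation at least $\rho$, where $\rho$ is bounded away from one and different pairs remain uncorrelated. For an average run length $\gamma\ge p^2/\rho^2$ and $m\gtrsim\log^3\gamma$, the minimax expected detection delay is
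\[
\frac1{\rho^2}\max\biggl[1,\ \min\biggl\{\frac{p^2}{s^2},\ \frac1s\Bigl(\frac{p^2}{m+m^2\rho^4}\Bigr)^{1/(1+\rho)}\biggr\}\biggr]
\]
up to powers of $\log\gamma$. This holds for all such $s$ if the correlations are nonnegative, and for arbitrary signs if $s\le m$. The lower bound covers every stopping rule, and the upper bound is attained by explicit screening and summation rules. For a single pair, the result answers the one-pass case of a question of Dagan and Shamir (2018). Their trade-off $p^2/(m\rho^2)$ is correct until $m$ reaches $\rho^{-4}$. With more memory it gives way to $p^2/(m^2\rho^6)$ for weak correlations, and to $(p/m)^{2/(1+\rho)}$ for fixed $\rho$, until the delay $\rho^{-2}$ is reached. For binary data and $s\le m$, the exponent $1/(1+\rho)$ is replaced by one.

\medskip\noindent{\it Keywords:} Change-point detection; Correlation screening; High-dimensional data; Memory lower bound.
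\end{abstract}

\section{Introduction}

Online change-point detection asks for an alarm soon after the law of a data stream changes, subject to a long average run length (ARL) when nothing changes. In network monitoring the object of interest is the correlation between nodes, and a change often involves very few edges. A network with a million nodes has about $5\times10^{11}$ possible edges. A monitor that cannot keep a statistic for each of them must decide, before it knows where the change is, what to remember.

The classical theory of Page (1954), Lorden (1971), Pollak (1985) and Lai (1998) places no limit on storage. Mei (2010), Xie and Siegmund (2013) and Chan (2017) treat changes in a small number of many streams by keeping statistics for every stream. For high-dimensional data, Chen (2019) uses nearest neighbors, Cao et al.\ (2019) use linear sketches, and Bao et al.\ (2026) use spectral statistics to monitor a covariance matrix. Moen (2025) obtains storage that is logarithmic in the length of the stream. Our starting point is Li and Li (2019), who avoid storing a covariance matrix by keeping a window of $H$ observations, and who bound the expected detection delay (EDD) in terms of the Frobenius norm of the change. In their Remark 3.2 they observe that the delay can be long when few entries change. They suggest screening out the unchanged entries and leave the effect of screening open. The two devices compete, because a rule that tests every entry in order to screen it has already paid for the storage that the window was meant to save.

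In this paper, we find the best delay that any combination of windows, screening, sketches or other devices can achieve with $m$ bits. For independent Gaussian vectors $X_1,X_2,\ldots$ with covariance matrices $\Sigma_1,\Sigma_2,\ldots$, the hypotheses are
\begin{eqnarray}
&H_0&:\ \Sigma_t=I_p\ \mbox{ for all } t,\qquad\mbox{against}\nonumber\\
&H_1&:\ \Sigma_t=I_p\ \mbox{ for } t\le\tau,\quad \Sigma_t=\Sigma\ \mbox{ for } t>\tau,\label{hyp}
\end{eqnarray}
where $\tau$ is unknown and the unknown correlation matrix $\Sigma$ contains $s$ disjoint edges of strength at least $\rho$.

The closest earlier work concerns a fixed sample of size $n$ and one edge. Improving on Shamir (2014), Dagan and Shamir (2018) prove that $nm\gtrsim p^2/\rho^2$, up to logarithms, and they also treat several passes over the data. Their Gaussian theorem requires $\rho$ to be smaller than about $p^{-3}$. They note that some such restriction is needed, since about $\rho^{-2}$ stored observations reveal the edge, and they leave open the range in which nontrivial bounds hold. Garg et al.\ (2026) reach constant signal strength in the related spiked covariance model, with a bound of order $p^{0.99}$ on $nm$ when the sparsity is bounded. Further single-pass lower bounds for high-dimensional tests appear in the preprint arXiv:2612.42591. To our knowledge, the trade-off for a correlated pair has not been determined beyond the range of very weak correlations.

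Our contributions are as follows. First, we determine the minimax EDD up to logarithmic factors, under the conditions summarized in the abstract. Table \ref{tab} displays the result for one edge. For example, with memory $m=p$ and a weak edge, the optimal delay is $\min(p/\rho^2,\rho^{-6})$, whereas unlimited memory gives $\rho^{-2}$. Second, we show that screening helps and that a simple form of it is optimal: keep the coordinates that are largest in one observation, and follow only those. For fixed $\rho$ this gains a power of $p$ over following a random subset. Third, this gain depends on the distribution. It disappears for binary data, the setting of the light bulb problem of Valiant (1988), where we also find the optimal delay. Finally, we give a lower bound argument that accounts for forgetting. The usual reduction to communication lets a referee keep all past memory states, and for weak edges such a referee can be polynomially faster than any rule. We work instead with a capped likelihood ratio of the current state and control it on all dyadic time scales.

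\begin{table}[t]
\centering
\caption{Minimax EDD for one Gaussian edge, up to logarithmic factors, when $m\gtrsim\log^3\gamma$.}\label{tab}
\begin{tabular}{lll}
\toprule
Strength & Memory & Delay\\
\midrule
$\rho\le1/\log p$ & $m\le\min(\rho^{-4},p^2)$ & $p^2/(m\rho^2)$\\
$\rho\le1/\log p$ & $\rho^{-4}\le m\le p/\rho^2$ & $p^2/(m^2\rho^6)$\\
$\rho$ fixed & $m\le p$ & $(p/m)^{2/(1+\rho)}$\\
any $\rho\le\rho_0$ & $m\ge\min(p^2,p/\rho^2)$ & $\rho^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

Section 2 describes the model and the stopping rules, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

\section{Methodology}

\subsection{Modeling the change and the memory}

The vectors $X_t=(X_{t,1},\ldots,X_{t,p})^T$ are independent and $N(0,\Sigma_t)$, with $\Sigma_t$ as in (\ref{hyp}) and $\tau\ge0$. We write $\Pp_\infty,\E_\infty$ under $H_0$ and $\Pp_{\tau,\Sigma},\E_{\tau,\Sigma}$ under $H_1$. Fix $\rho_0<1$. Throughout, $c$, $C$ and $p_0$ are positive constants depending only on $\rho_0$, and $c$ and $C$ may change from line to line. We use two conditions.

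\medskip
(C1). $\Sigma$ is a correlation matrix, and there are $s$ disjoint pairs $\{i,j\}$ with $|\Sigma_{ij}|\ge\rho$. Coordinates that belong to different ones of these pairs are uncorrelated.

\medskip
Let $\mathcal C$ be the class of such matrices, and let $\mathcal C_+$ be the subclass with nonnegative entries. The entries involving other coordinates are unrestricted. In particular, for $s=1$ the class $\mathcal C$ contains every correlation matrix with an off-diagonal entry of modulus at least $\rho$.

\medskip
(C2). $p\ge p_0$, $1\le s\le p/4$, $0<\rho\le\rho_0$, and the target ARL satisfies $\gamma\ge p^2/\rho^2$.

\medskip
An \emph{$m$-bit rule} has a state $S_t$ in a set of at most $2^m$ elements, which evolves as
\begin{equation}
S_t=\varphi_t(S_{t-1},X_t,R).\label{rule}
\end{equation}
One state is an absorbing alarm state, and $T\ge1$ is the first time it is entered. The maps $\varphi_t$ are arbitrary measurable functions. The random element $R$ is arbitrary and independent of the data, and $S_0$ may depend on it. Thus the clock, the randomness and all computation on the exact current observation are free. Any window, sketch or screening procedure stored with finite precision has this form. The ARL is $\E_\infty T$, and
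\[
\EDD_\Sigma(T)=\sup_\tau\E_{\tau,\Sigma}(T-\tau\mid T>\tau),
\]
where the supremum is over those $\tau\ge0$ with $\Pp_\infty(T>\tau)>0$. We put
\[
L=\log\gamma,\qquad\lambda=10\log(p/\rho),\qquad K=m+m^2\rho^4,
\]
so that $\lambda\le5L$ under (C2). The two delays that appear in the results are
\begin{equation}
N_1=\frac1{\rho^2}\max\biggl\{1,\frac1s\Bigl(\frac{p^2}{K}\Bigr)^{1/(1+\rho)}\biggr\},\qquad N_2=\frac{p^2}{s^2\rho^2}.\label{rates}
\end{equation}

\subsection{Screening and test statistic}

Define a window length and a list size by
\[
H=\lceil60L/\rho^2\rceil,\qquad k=\min\Bigl[p,\ \bigl\lfloor c_1\max\{m\rho^2/L,\ (m/L)^{1/2}\}\bigr\rfloor\Bigr],
\]
where $c_1$ is a small constant. If $k=p$, set $a=0$. Otherwise define $a$ by $\Pp\{|N(0,1)|>a\}=\alpha$, where $\alpha=k/(8p)$. Time is divided into rounds of $H+1$ observations. In a round that starts at time $t$, the first observation selects the list $\mathcal L=\{i:|X_{t,i}|\ge a\}$, and the others give the statistics
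\begin{equation}
J_{ij}=\sum_{u=t+1}^{t+H}\sgn(X_{u,i})\,\sgn(X_{u,j}),\qquad i,j\in\mathcal L,\quad i<j.\label{stat}
\end{equation}

{\bf Remark 2.1} One can compute (\ref{stat}) by storing either the $k\times H$ table of signs or the $k\times k$ table of running sums. The smaller table is used. Up to logarithms, the first allows $k^2\approx m^2\rho^4$ and the second allows $k^2\approx m$. So $K$ is the number of edges that can be followed at once.

\medskip
{\bf Remark 2.2} Both ends of an edge of strength $\rho$ enter the list with probability about $\alpha^{2/(1+\rho)}$, instead of $\alpha^2$. This is the filtering idea used in nearest neighbor search; see Dubiner (2010) and Andoni et al.\ (2017). There the exponent $2/(1+\rho)$ describes running time.

\subsection{Stopping rule}

The \emph{screening rule} $T_1$ raises an alarm at the start of a round if $|\mathcal L|>k$, and at its end if $\max|J_{ij}|>\rho H/\pi$. Otherwise it erases the list and the table and begins the next round. It is deterministic and does not use $s$.

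When many edges have the same sign, one aggregate can be better. The \emph{sum rule} $T_2$ uses rounds of length $H'=\lceil25Lp^2/(s\rho)^2\rceil$. It raises an alarm at the end of a round if the proportion of times with $|\sum_iX_{t,i}|>\sqrt p$ exceeds $\Pp\{|N(0,1)|>1\}+0.15\,s\rho/p$.

\section{Main Results}

\subsection{Average run length and expected detection delay}

{\bf Theorem 1.} Assume (C2) and $m\ge CL^3$. Then $T_1$ and $T_2$ are $m$-bit rules with ARL at least $\gamma$, and
\[
\sup_{\Sigma\in\mathcal C}\EDD_\Sigma(T_1)\le CL^4N_1,\qquad\sup_{\Sigma\in\mathcal C_+}\EDD_\Sigma(T_2)\le CLN_2.
\]

{\bf Remark 3.1} Suppose that the observations have the same marginal laws but are $M$-dependent, as in Li and Li (2019). Every $(M+1)$th observation then forms an independent sequence. Applying the rules to it preserves the ARL bound and multiplies the delay bounds by at most $M+1$.

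\subsection{Lower bound for all stopping rules}

Fix two disjoint sets of $\lfloor p/2\rfloor$ coordinates, and draw a uniformly random matching with $s$ edges between them. Let $\Sigma$ have unit diagonal, entry $\rho$ on these edges and zero elsewhere. Call such a matrix a \emph{matching matrix}; it belongs to $\mathcal C_+$. Let $\bar\Pp$ be the average of $\Pp_{0,\Sigma}$ over the matching. The following proposition is the main step.

\bigskip
{\bf Proposition 1.} Assume (C2). For every $m\ge1$, every $m$-bit rule and every integer $1\le n\le p^2/\rho^2$,
\begin{equation}
\bar\Pp(T\le n)-\Pp_\infty(T\le n)\le Cs\Bigl(\frac{\rho\sqrt n}{p}+\varepsilon_n\Bigr).\label{prop}
\end{equation}
\begin{itemize}
\item[(i)] The bound holds with $\varepsilon_n=n\{(m+\log p)/p\}^{2/(1+\rho)}$.
\item[(ii)] If $\rho\lambda\le1$, it also holds with
$\varepsilon_n=p^{-2}+\lambda^{15}n\rho^2Kp^{-2}\,\I(n>c\rho^{-2}\lambda^{-5})$.
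\end{itemize}

The first term in (\ref{prop}) is the evidence in an aggregate such as the one used by $T_2$. The second is the chance that the rule singles out a particular edge. The proposition gives a lower bound on the delay.

\bigskip
{\bf Theorem 2.} Assume (C2). For every $m\ge1$ and every $m$-bit rule with ARL at least $\gamma$, the maximum of $\EDD_\Sigma(T)$ over matching matrices is at least
\[
c\lambda^{-15}\min(N_1,N_2).
\]
It is also at least
\begin{equation}
c\min\biggl\{N_2,\ \frac1s\Bigl(\frac p{m+\log p}\Bigr)^{2/(1+\rho)}\biggr\}.\label{logfree}
\end{equation}

For fixed $\rho$, the bound (\ref{logfree}) is the sharper one, since it has no logarithmic prefactor. Both bounds remain valid in any larger model, for instance one with an unknown baseline or non-Gaussian data.

\subsection{Minimax delay}

For a class $\mathcal C'$, let $D(\mathcal C')$ be the infimum of $\sup_{\Sigma\in\mathcal C'}\EDD_\Sigma(T)$ over all $m$-bit rules with ARL at least $\gamma$.

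\bigskip
{\bf Theorem 3.} Assume (C2) and $m\ge CL^3$. Then
\[
c\lambda^{-15}\min(N_1,N_2)\le D(\mathcal C_+)\le CL^4\min(N_1,N_2).
\]
If also $s\le K$, then $c\lambda^{-15}N_1\le D(\mathcal C)\le CL^4N_1$.

\bigskip
When $\gamma$ is polynomial in $p/\rho$, the two sides differ by a power of $\log(p/\rho)$. For one edge, the delay $\rho^{-2}$ of an unrestricted rule is attainable exactly when $m\gtrsim\min(p^2,p/\rho^2)$, up to logarithms. In other words, nothing is cheaper than storing either the whole correlation matrix or a window of length $\rho^{-2}$ for all coordinates. The same rate governs the fixed-sample problem of Dagan and Shamir (2018).

\bigskip
{\bf Corollary 1.} Let $s=1$, $p\ge p_0$, $\rho\le\rho_0$ and $m\ge C\lambda^3$. Consider one-pass $m$-bit tests of $N(0,I_p)$ against $\{N(0,\Sigma):\Sigma\in\mathcal C\}$. The smallest sample size at which both error probabilities can be made at most $1/3$ lies between $c\lambda^{-15}N_1$ and $C\lambda^4N_1$.

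\subsection{Binary observations}

Now let the $X_t$ be independent vectors in $\{-1,1\}^p$, uniformly distributed before the change. After the change their common law has uniform one-dimensional marginals, and $|\E(X_{t,i}X_{t,j})|\ge\rho$ for some $s$ disjoint pairs. Let $D_b$ be the corresponding minimax delay, and put
\[
N_b=\rho^{-2}\max\{1,\ p^2/(sK)\}.
\]

{\bf Theorem 4.} Assume (C2), $m\ge CL^3$ and $s\le K$. Then $c\lambda^{-15}N_b\le D_b\le CL^3N_b$. The upper bound is attained by $T_1$ with a list that contains each coordinate independently with probability $\alpha$, or all coordinates if $k=p$.

\bigskip
{\bf Remark 3.2} For one edge, fixed $\rho$ and $m\le p$, binary data need a delay of about $(p/m)^2$, while Gaussian data need about $(p/m)^{2/(1+\rho)}$. For $\rho\le1/\log p$, on the other hand, $N_b$ and $N_1$ have the same order. Weak edges can therefore be detected at the rate $N_1$ from the signs alone, without knowing the variances.

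\section{Conclusion}

We have determined, up to logarithmic factors, the minimax delay for detecting sparse correlation changes with a given memory. Screening on a single observation, followed by a short window or a table of counters, is optimal unless the edges are numerous enough to be seen in a sum. The results assume a known identity baseline, Gaussian or binary data, and disjoint edges, so the model is narrower than that of Li and Li (2019), while the class of rules is unrestricted. We have not determined the exact logarithmic factors, the delay for arbitrary signs when $s>K$, or the additional cost of learning the baseline from a training sample.

\section{Appendix: Technical Details}

\subsection{Proof of Theorem 1}

{\it Memory.} The list takes $O(kL)$ bits. The smaller table takes $O\{\min(kL/\rho^2,k^2L)\}$ bits, and the position in the round takes $O(L)$ bits. The total is at most $m$ when $c_1$ is small and $m\ge CL^3$. For $C$ large we also have, whenever $k<p$,
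\[
k\ge2L\qquad\mbox{and}\qquad k^2\ge cK/L^2.
\]

{\it Run length.} If $k=p$ the list cannot overflow. If $k<p$, then under $H_0$ its size is binomial with mean $k/8$, so $\Pp_\infty(|\mathcal L|>k)\le(e/8)^k\le\gamma^{-2}$. By Hoeffding's inequality, the test based on (\ref{stat}) raises an alarm with probability at most $p^2\exp\{-\rho^2H/(2\pi^2)\}\le\gamma^{-2}$. The rounds are independent, and each raises an alarm with probability at most $1/\gamma$. Hence the ARL is at least $\gamma$.

{\it Delay.} Consider a round that lies after the change. We bound from below the probability $\pi_0$ that a given pair in (C1) enters the list. If $k=p$, then $\pi_0=1$. Otherwise, change the sign of one coordinate if necessary. The probability that two standard normal variables both exceed $a$ increases with their correlation (Slepian, 1962), so we may take the correlation to be $\rho$. On the square $[a,a+(1+a)^{-1}]^2$ the joint density is at least $c\exp\{-a^2/(1+\rho)\}$. Since $\alpha\le e^{-a^2/2}$ and $a^2\le CL$,
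\[
\pi_0\ge cL^{-1}\alpha^{2/(1+\rho)}\ge cL^{-3}(K/p^2)^{1/(1+\rho)}.
\]
The $s$ pairs are independent, so at least one of them enters the list with probability at least $\min(1,s\pi_0)/2$. In that case either the list overflows or the pair is followed. Its sign products have mean of modulus $(2/\pi)\arcsin|\Sigma_{ij}|\ge2\rho/\pi$, so Hoeffding's inequality gives an alarm with probability at least $1/2$. The round containing the change ends within $H+1$ steps, and later rounds are independent of the past. Thus
\[
\EDD_\Sigma(T_1)\le(H+1)\Bigl\{1+\frac4{\min(1,s\pi_0)}\Bigr\}\le CL^4N_1.
\]

{\it The sum rule.} It stores two counters of $O(L)$ bits. For $\Sigma\in\mathcal C_+$, the variance of $p^{-1/2}\sum_iX_{t,i}$ is at least $1+x$, where $x=2s\rho/p\le1/2$. The probability that its modulus exceeds one therefore rises by at least $2\phi(1)\{1-(1+x)^{-1/2}\}\ge0.3\,s\rho/p$, where $\phi$ is the standard normal density. By Hoeffding's inequality, both error probabilities of a round are at most $1/\gamma$. So the ARL is at least $\gamma$ and the EDD is at most $3H'$. \qedb

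\subsection{Proof of Proposition 1: reduction to one edge}

Draw the edges $e_1,\ldots,e_s$ of the matching one at a time, and compare the law with the first $l-1$ edges to the law with the first $l$. Given $e_1,\ldots,e_{l-1}$, the edge $e_l$ is uniform on $U\times V$, where $U$ and $V$ are the unmatched coordinates on the two sides. They have a common size $q\in[p/4,p/2]$. Condition also on $R$ and on the entire trajectories of the coordinates outside $U\cup V$. These have the same law in both experiments and are independent of the rest. The rule then becomes a deterministic recursion $S_t=\varphi_t(S_{t-1},Z_t)$ with constant $S_0$, where
\[
Z_t=\bigl((x_{t,i})_{i\in U},\,(y_{t,j})_{j\in V}\bigr)
\]
collects the coordinates in $U\cup V$.

Under $\Pp$, let all entries of all $Z_t$ be independent with law $\nu=N(0,1)$, and put $\mathcal F_t=\sigma(Z_1,\ldots,Z_t)$. Below, $\E$ always refers to $\Pp$. Let $f$ be the density, with respect to $\nu\otimes\nu$, of the standard bivariate normal law with correlation $\rho$. For $e=(i,j)$, let $\Pp_e$ make the $Z_t$ independent with densities $f_{e,t}=f(x_{t,i},y_{t,j})$. Summing over $l$, it suffices to prove that
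\begin{equation}
q^{-2}\sum_e\Pp_e(\mathcal E)-\Pp(\mathcal E)\le C(\rho\sqrt n/p+\varepsilon_n)\qquad\mbox{for all }\mathcal E\in\sigma(S_n).\label{one}
\end{equation}

Call a kernel \emph{degenerate} if its $\nu$-integral in either argument vanishes identically. The kernel $f-1$ is degenerate, and $\chi^2:=\iint(f-1)^2\,d\nu\,d\nu=\rho^2/(1-\rho^2)$. For an integrable $\mathcal F_t$-measurable $W$ and $u\ge t$, we have
\begin{equation}
\E(W\mid S_u)=\E\{\E(W\mid S_t)\mid S_u\},\label{markov}
\end{equation}
because $S_u$ is a function of $S_t$ and of observations independent of $\mathcal F_t$.

Define the \emph{capped likelihood ratio} by $w_{e,0}=1$ and
\[
\hat w_{e,t}=\E(w_{e,t-1}f_{e,t}\mid S_t),\qquad w_{e,t}=\min(\hat w_{e,t},2).
\]
Put
\[
d_{e,t}=\hat w_{e,t}-w_{e,t},\qquad\xi_{e,t}=w_{e,t-1}(f_{e,t}-1),\qquad\Delta_e=\sum_{t\le n}\E d_{e,t}.
\]
Induction and (\ref{markov}) give
\begin{equation}
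w_{e,t}=1+\E\Bigl\{\sum_{u\le t}(\xi_{e,u}-d_{e,u})\,\Big|\,S_t\Bigr\}.\label{rep}
\end{equation}
In particular $\Delta_e=1-\E w_{e,n}\le1$ is the total mass removed by the cap. The next lemma holds for any recursion with finitely many states, whatever their number.

\bigskip
{\bf Lemma 1.} The left side of (\ref{one}) is at most $2\chi\sqrt n/q+q^{-2}\sum_e\Delta_e$.

\medskip
{\it Proof.} The likelihood ratio of $S_t$ under $\Pp_e$ against $\Pp$ satisfies the recursion for $w_{e,t}$ without the cap, so it is at least $w_{e,t}$. By (\ref{rep}),
\[
\Pp_e(\mathcal E^c)\ge\E(w_{e,n}\I_{\mathcal E^c})\ge\Pp(\mathcal E^c)+\E\Bigl(\I_{\mathcal E^c}\sum_{t\le n}\xi_{e,t}\Bigr)-\Delta_e.
\]
The variables $\xi_{e,t}$ are orthogonal. For different times this is the martingale property. For different edges at the same time it follows by integrating out an endpoint that they do not share. Also $\E\xi_{e,t}^2\le4\chi^2$. Average over $e$ and apply the Cauchy--Schwarz inequality. \qedb

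It remains to bound the average of $\Delta_e$. Both parts use the following truncation. For $G\subset\mathbb R^2$, let $g=(f-1)\I_G$ and
\[
\kappa(x,y)=g(x,y)-\int g(x,\cdot)\,d\nu-\int g(\cdot,y)\,d\nu+\iint g\,d\nu\,d\nu,\qquad\eta=f-1-\kappa.
\]
Then $\kappa$ is degenerate, and $\eta$ is obtained by the same centering from $(f-1)\I_{G^c}$. The integral of $|g|$ in either argument is at most $2$. Therefore
\begin{equation}
\sup|\kappa|\le4\sup_G|f-1|,\qquad\int|\kappa(x,\cdot)|\,d\nu\le8,\qquad\int|\kappa(\cdot,y)|\,d\nu\le8,\qquad\E|\eta|\le4\E(|f-1|\I_{G^c}).\label{trunc}
\end{equation}
We also use the formula
\begin{equation}
\log f(x,y)=-\frac12\log(1-\rho^2)+\frac{\rho(x+y)^2}{4(1+\rho)}-\frac{\rho(x-y)^2}{4(1-\rho)}.\label{logf}
\end{equation}

\subsection{Proof of Proposition 1(i)}

This part bounds the Hellinger information in each update, in the spirit of Braverman et al.\ (2016) and Dagan and Shamir (2018). Let $\psi(v)=(\sqrt v-1)^2$ and $r=m+\lceil\log p\rceil$. If $r>q$, the claim follows from $\Delta_e\le1$, so assume $r\le q$. We first consider one observation and drop the time index.

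\bigskip
{\bf Lemma 2.} Let $S$ be a function of $Z$ with at most $2^m$ values, and let $v_e=\E(f_e\mid S)$. Then
\[
q^{-2}\sum_e\E\psi(v_e)\le C(r/q)^{2/(1+\rho)}.
\]

{\it Proof.} For $u\ge0$, put $\Lambda=(1-\rho^2)^{-1/2}e^{\rho u}$ and $G=\{f\le\Lambda\}$. Under $\Pp_e$, the variable $(x_i+y_j)^2/\{2(1+\rho)\}$ is the square of a standard normal variable. So (\ref{logf}) gives $\Pp_e(f_e>\Lambda)\le e^{-u}$. By (\ref{trunc}), $\E|\eta|\le4e^{-u}$ and $|\kappa|\le4\Lambda$, and the integral of $\kappa^2$ in either argument is at most $32\Lambda$.

For a fixed matrix $A\in[-1,1]^{U\times V}$, write $\kappa(A)=\sum_{i,j}A_{ij}\kappa(x_i,y_j)$. Let $\|\cdot\|_r$ be the $L^r(\Pp)$ norm. We claim that
\begin{equation}
\|\kappa(A)\|_r\le C\bigl(r\sqrt\Lambda\,\|A\|_F+r^2\Lambda\bigr).\label{ustat}
\end{equation}
This is a variant of the inequality of Gin\'e, Lata\l a and Zinn (2000), and we prove it directly. We use the following form of Rosenthal's inequality (Pinelis, 1994, Theorem 4.1): for independent centered $\zeta_i$ and $r\ge2$,
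\begin{equation}
\Bigl\|\sum_i\zeta_i\Bigr\|_r\le C\Bigl\{\sqrt r\Bigl(\sum_i\E\zeta_i^2\Bigr)^{1/2}+r\bigl\|\max_i|\zeta_i|\bigr\|_r\Bigr\}.\label{ros}
\end{equation}
Let $g_j=\sum_iA_{ij}\kappa(x_i,y_j)$, and let $|A_{\cdot j}|$ be the Euclidean norm of column $j$. Applying (\ref{ros}) given $y_j$ yields
\[
\|g_j\|_r\le C\bigl(\sqrt{r\Lambda}\,|A_{\cdot j}|+r\Lambda\bigr).
\]
By the triangle and Cauchy--Schwarz inequalities, the $r$ columns of largest norm contribute at most the right side of (\ref{ustat}).

Let $V'$ be the set of remaining columns. Each has norm at most $\|A\|_F/\sqrt r$. Since $q^{1/r}\le e$,
\[
\bigl\|\max_{j\in V'}|g_j|\bigr\|_r\le C\bigl(\sqrt\Lambda\,\|A\|_F+r\Lambda\bigr).
\]
Put $\sigma^2=\sum_{j\in V'}\E(g_j^2\mid x)$. Then $\sigma$ is the norm, in the Hilbert space $L^2(\nu)^{V'}$, of the sum over $i$ of the independent centered vectors $(A_{ij}\kappa(x_i,\cdot))_{j\in V'}$. The $i$th vector has norm at most $\sqrt{32\Lambda}\,|A_{i\cdot}|$. Hence $\E\sigma^2\le32\Lambda\|A\|_F^2$, and the bounded differences inequality gives $\|\sigma\|_r\le C\sqrt{r\Lambda}\,\|A\|_F$. Applying (\ref{ros}) to $\sum_{j\in V'}g_j$ given $x$ proves (\ref{ustat}).

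Now let $A_e=A_e(S)$ be $v_e-1$ clipped to $[-1,1]$. Then
\[
\psi(v_e)\le\min\{(v_e-1)^2,|v_e-1|\}=A_e(v_e-1)\le2A_e(v_e-1)-A_e^2.
\]
Since $A$ is a function of $S$,
\[
\sum_e\E\psi(v_e)\le\E\{2\kappa(A)-\|A\|_F^2\}+8q^2e^{-u}.
\]
Let $\Xi$ be the maximum of $|\kappa(A)|/(r\sqrt\Lambda\|A\|_F+r^2\Lambda)$ over the at most $2^m$ values of $A$. By (\ref{ustat}), $\|\Xi\|_r\le2^{m/r}C\le2C$. Completing the square gives $2\kappa(A)-\|A\|_F^2\le(\Xi^2+2\Xi)r^2\Lambda$. Therefore
\[
q^{-2}\sum_e\E\psi(v_e)\le C\bigl(e^{\rho u}r^2/q^2+e^{-u}\bigr).
\]
Choose $u$ so that $e^{(1+\rho)u}=q^2/r^2$. \qedb

Apply Lemma 1 to the recursion whose state is the whole history $\tilde S_t=(S_1,\ldots,S_t)$. For this recursion $\hat w_{e,t}=w_{e,t-1}v_{e,t}$, where $v_{e,t}=\E(f_{e,t}\mid\tilde S_t)$ has conditional mean one given $\tilde S_{t-1}$. Thus
\[
\E\{\psi(\hat w_{e,t})\mid\tilde S_{t-1}\}=\psi(w_{e,t-1})+\sqrt{w_{e,t-1}}\,\E\{\psi(v_{e,t})\mid\tilde S_{t-1}\}.
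\]
By convexity, $\psi(\hat w_{e,t})\ge\psi(w_{e,t})+\psi'(2)d_{e,t}$, and $\psi'(2)=1-2^{-1/2}$. Summing over $t$ gives $\Delta_e\le5\sum_{t\le n}\E\psi(v_{e,t})$. Given $\tilde S_{t-1}$, the state $S_t$ is a function of $Z_t$ with at most $2^m$ values. Lemma 2 now yields $q^{-2}\sum_e\Delta_e\le Cn(r/q)^{2/(1+\rho)}$, which proves (\ref{one}) in case (i). \qedb

\subsection{Proof of Proposition 1(ii)}

Here Lemma 1 is applied to the actual states $S_t$, so that what the rule forgets is lost. Let $\mathcal D$ be the family of integer intervals $(l2^j,(l+1)2^j]$, with $j,l\ge0$, that are contained in $(0,n]$. They have at most $\log_2n+1\le\lambda$ different lengths. As in the Rademacher--Menshov argument, every $(0,t]$ with $t\le n$ is a disjoint union of at most $\lambda$ members of $\mathcal D$. For $I\in\mathcal D$, define
\[
Y_{e,I}=\E\Bigl(\sum_{t\in I}\xi_{e,t}\,\Big|\,S_{\max I}\Bigr).
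\]

{\bf Lemma 3.} $\Delta_e\le\sum_{I\in\mathcal D}\E(Y_{e,I}-1/\lambda)_+$.

\medskip
{\it Proof.} Drop the index $e$, and put
\[
D_t=\sum_{u\le t}d_u,\qquad Q_t=\sum_{I\in\mathcal D:\ \max I\le t}(Y_I-1/\lambda)_+.
\]
Decompose $(0,t]$ into at most $\lambda$ dyadic intervals. Their terms $Y_I$ sum to at most $1+Q_t$. By (\ref{rep}) and (\ref{markov}),
\[
\hat w_t=1+\E\Bigl(\sum_{u\le t}\xi_u-D_{t-1}\,\Big|\,S_t\Bigr)\le2+B_t,\qquad B_t:=\E(Q_t-D_{t-1}\mid S_t).
\]
We show by induction that $\E(Q_t-D_t\mid S_t)\ge0$. This is trivial for $t=0$. If it holds at $t-1$, then (\ref{markov}) and $Q_t\ge Q_{t-1}$ give $B_t\ge0$. Hence $d_t=(\hat w_t-2)_+\le B_t$, and $\E(Q_t-D_t\mid S_t)=B_t-d_t\ge0$. Taking expectations at $t=n$ proves the lemma. \qedb

The next lemma limits the number of edges on which $m$ bits can carry substantial evidence from one interval.

\bigskip
{\bf Lemma 4.} Let $\kappa$ be degenerate with $|\kappa|\le b$, and let $I$ consist of $h$ consecutive times. For $e=(i,j)$, put
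\[
\zeta_e=\sum_{t\in I}w_{e,t-1}\kappa(x_{t,i},y_{t,j}),
\]
where $w_{e,t-1}\in[0,2]$ is $\mathcal F_{t-1}$-measurable. If $S$ takes at most $2^m$ values, then
\[
\sum_e\E\{\E(\zeta_e\mid S)-1/\lambda\}_+\le Chbq^4e^{-\lambda}+Ch\bigl(b^2\lambda m+b^6\lambda^8m^2\bigr)\,\I(8hb^2\lambda^3>1).
\]

{\it Proof.} Suppose first that $8hb^2\lambda^3\le1$. Azuma's inequality gives $\Pp(\zeta_e>1/\lambda)\le e^{-\lambda}$, and $|\zeta_e|\le2bh$. The claim then follows from Jensen's inequality.

Now suppose that $8hb^2\lambda^3>1$. For a set $A$ of edges, write $\zeta(A)=\sum_{e\in A}\zeta_e$. The random set $A(S)=\{e:\E(\zeta_e\mid S)>1/\lambda\}$ ranges over a fixed family $\mathcal A$ of at most $2^m$ sets. The left side of the lemma is therefore at most
\begin{equation}
\E\max_{A\in\mathcal A}\{\zeta(A)-|A|/\lambda\}.\label{dual}
\end{equation}

{\it Step 1: quadratic variation of stars.} For $j\in V$ and nonempty $B\subset U$, define
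\[
g_{t,j,B}=\sum_{i\in B}w_{(i,j),t-1}\kappa(x_{t,i},y_{t,j}),\qquad
W_{j,B}=\sum_{t\in I}\bigl\{g_{t,j,B}^2+\E(g_{t,j,B}^2\mid\mathcal F_{t-1},x_t)\bigr\}.
\]
Given $\mathcal F_{t-1}$ and $y_t$, the variable $g_{t,j,B}$ is a sum of $|B|$ independent centered terms bounded by $2b$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $4b^2|B|$, so
\[
\E\bigl[\exp\{g_{t,j,B}^2/(16b^2|B|)\}\mid\mathcal F_{t-1}\bigr]\le\sqrt2.
\]
By Jensen's inequality the same bound holds with $g_{t,j,B}^2$ replaced by its conditional mean given $\mathcal F_{t-1}$ and $x_t$. The Cauchy--Schwarz inequality and iteration over $t$ give $\E\exp\{W_{j,B}/(32b^2|B|)\}\le2^{h/2}$. Thus
\begin{equation}
W_{j,B}\le32b^2|B|(h+\lambda|B|)\label{star}
\end{equation}
except with probability $e^{-\lambda|B|}$. Let $\mathcal G$ be the event that (\ref{star}) holds for all $j$ and $B$, and also with the roles of $U$ and $V$ exchanged. Then
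\[
\Pp(\mathcal G^c)\le2q\{(1+e^{-\lambda})^q-1\}\le4q^2e^{-\lambda}.
\]

{\it Step 2: a fixed set of edges.} Fix a nonempty $A$. Let $A'$ consist of its edges in those columns $j\in V$ that contain at most $|A|^{1/2}$ edges of $A$, and let $A''=A\setminus A'$. The set $A''$ occupies at most $|A|^{1/2}$ columns, so each row contains at most $|A|^{1/2}$ of its edges. Put $B_j=\{i:(i,j)\in A'\}$, and omit the columns where $B_j$ is empty. Then $\zeta(A')=\sum_{t,j}g_{t,j,B_j}$.

At each time, reveal first $x_t$ and then the $y_{t,j}$ one by one. The summands are martingale differences in this order. As in Bercu and Touati (2008), the inequality $e^{z-z^2/2}\le1+z+z^2/2$, valid for all real $z$, gives
\[
\E\exp\Bigl\{\theta\zeta(A')-\frac{\theta^2}2\sum_jW_{j,B_j}\Bigr\}\le1\qquad\mbox{for all }\theta>0.
\]
On $\mathcal G$ we have
\[
\sum_jW_{j,B_j}\le v_A:=32b^2|A|\bigl(h+\lambda|A|^{1/2}\bigr).
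\]
Optimizing over $\theta$ yields $\Pp\{\zeta(A')>\sqrt{2v_Az},\ \mathcal G\}\le e^{-z}$ for $z>0$. Exchanging rows and columns gives the same bound for $A''$.

{\it Step 3: the union over states.} Let $\Xi$ be the maximum of $\zeta(A')_+^2/(2v_A)$ and $\zeta(A'')_+^2/(2v_A)$ over the nonempty $A\in\mathcal A$. By Step 2, $\Pp(\Xi>z,\mathcal G)\le2^{m+1}e^{-z}$. Hence $\E(\Xi\I_{\mathcal G})\le Cm$ and $\E(\Xi^2\I_{\mathcal G})\le Cm^2$. For every $A\in\mathcal A$, Young's inequality gives
\[
\zeta(A)\le16b\sqrt\Xi\,\bigl(h^{1/2}|A|^{1/2}+\lambda^{1/2}|A|^{3/4}\bigr)\le|A|/\lambda+C\bigl(b^2\lambda h\,\Xi+b^4\lambda^5\,\Xi^2\bigr).
\]
On $\mathcal G^c$ we use $\zeta(A)\le2bhq^2$. So (\ref{dual}) is at most $C(b^2\lambda hm+b^4\lambda^5m^2+hbq^4e^{-\lambda})$. Multiplying the middle term by $8hb^2\lambda^3>1$ proves the lemma. \qedb

To finish, take $G=\{|x|,|y|\le\sqrt{2\lambda}\}$ in (\ref{trunc}). Since $\rho\lambda\le1$, formula (\ref{logf}) gives $|f-1|\le C\rho\lambda$ on $G$. Both the null and the correlated law give $G^c$ probability at most $2e^{-\lambda}$. Hence
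\begin{equation}
f-1=\kappa+\eta,\qquad|\kappa|\le b\le C\min(1,\rho\lambda),\qquad\E|\eta|\le16e^{-\lambda}.\label{split}
\end{equation}
The remainder $\eta$ changes $Y_{e,I}$ by at most $32|I|e^{-\lambda}$ in mean absolute value. The lengths of the intervals in $\mathcal D$ sum to at most $n\lambda$. Lemmas 3 and 4 therefore give
\[
q^{-2}\sum_e\Delta_e\le Cn\lambda p^2e^{-\lambda}+\frac{Cn}{p^2}\bigl(\lambda^4\rho^2m+\lambda^{15}\rho^6m^2\bigr)\,\I(n>c\rho^{-2}\lambda^{-5}).
\]
The first term is at most $Cp^{-2}$, because $n\le p^2/\rho^2$ and $e^{-\lambda}=(\rho/p)^{10}$. Together with Lemma 1, this proves (\ref{one}) in case (ii). \qedb

\subsection{Proof of Theorem 2}

Call an integer $n\ge1$ \emph{admissible} if $n\le p^2/\rho^2$, $4n<\gamma$, and the right side of (\ref{prop}) is at most $1/4$ for one of the available choices of $\varepsilon_n$. We first show that the worst-case EDD is at least $n/2$ for every admissible $n$, by the argument of Lai (1998).

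There is a multiple $\tau$ of $n$ with $\Pp_\infty(T>\tau)>0$ and $\Pp_\infty(T\le\tau+n\mid T>\tau)\le1/4$. Otherwise $\E_\infty T\le n\sum_{j\ge0}(3/4)^j<\gamma$. Given $T>\tau$, the pair $(R,S_\tau)$ is independent of later observations, and it has the same law under $\Pp_\infty$ and under every $\Pp_{\tau,\Sigma}$. The continuation is thus an $m$-bit rule with $(R,S_\tau)$ as its random element. By Proposition 1, some matching matrix satisfies $\Pp_{\tau,\Sigma}(T\le\tau+n\mid T>\tau)\le1/2$. Hence $\EDD_\Sigma(T)\ge n/2$.

The EDD is always at least one. So it suffices to show that each bound in the theorem, with a small constant $c$ and rounded down to an integer $n$, is either zero or admissible. In both cases $n\le cN_2$. This gives $n\le p^2/\rho^2$, $4n<\gamma$ and $s\rho\sqrt n/p\le\sqrt c$. It remains to make $s\varepsilon_n$ small. For (\ref{logfree}) this is immediate from part (i).

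Now let $n=\lfloor c\lambda^{-15}\min(N_1,N_2)\rfloor$, and suppose first that $\rho\lambda\le1$. The term $sp^{-2}$ in part (ii) is small because $p\ge p_0$. If $N_1=\rho^{-2}$, the indicator in part (ii) vanishes. Otherwise $K<p^2$ and $N_1\le p^2/(s\rho^2K)$, so $s\lambda^{15}n\rho^2Kp^{-2}\le c$.

Suppose next that $\rho\lambda>1$. If $N_1=\rho^{-2}$, then $n=0$. Otherwise we use $(m+\log p)^2\le4\lambda^2m^2\le4\lambda^6K$ in part (i), and obtain
\[
s\varepsilon_n\le4\lambda^6sn(K/p^2)^{1/(1+\rho)}\le4c\lambda^{-9}\rho^{-2}\le4c.
\]
In all cases $n$ is zero or admissible when $c$ is small. \qedb

\subsection{Proofs of Theorem 3 and Corollary 1}

For $\mathcal C_+$, combine Theorem 2 with the better of the two rules in Theorem 1. If $s\le K$, then $N_1\le N_2$. Indeed, either $N_1=\rho^{-2}\le N_2$, or $K<p^2$ and $N_1\le p^2/(s\rho^2K)\le N_2$. The claim for $\mathcal C$ follows because $\mathcal C_+\subset\mathcal C$.

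For the corollary, a test based on $n$ observations is a rule that raises its alarm at time $n$ if it rejects. If both errors are at most $1/3$, the left side of (\ref{prop}) is at least $1/3$. The calculation in the proof of Theorem 2 excludes this for $n\le c\lambda^{-15}N_1$. Conversely, take $\gamma=(p/\rho)^3$ and reject if $T_1\le n$, where $n$ is three times the delay bound in Theorem 1, rounded up. Markov's inequality bounds the type II error by $1/3$. The type I error is at most $n/\gamma\le C\lambda^4\rho/p\le1/3$ for $p\ge p_0$. \qedb

\subsection{Proof of Theorem 4}

For the lower bound, give the matched pairs correlation $\rho$ and let everything else be independent. In Section 5.2, take $\nu$ uniform on $\{-1,1\}$ and $f(x,y)=1+\rho xy$. Then $f-1$ is degenerate and $\chi=\rho$. Lemmas 1, 3 and 4 do not use normality. The decomposition (\ref{split}) holds for every $\rho$, with $\kappa=f-1$, $b=\rho$ and $\eta=0$. So Proposition 1(ii) holds without the condition $\rho\lambda\le1$. Since $s\le K$ implies $N_b\le N_2$, the proof of Theorem 2 for the case $\rho\lambda\le1$ applies with $N_b$ in place of $N_1$.

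For the upper bound, the memory and ARL calculations in the proof of Theorem 1 are unchanged. Disjoint pairs now enter the list independently, with probability $\pi_0=1$ if $k=p$ and $\pi_0=\alpha^2\ge cK/(L^2p^2)$ otherwise. The products along a changed pair have mean of modulus at least $\rho$. Hence the EDD is at most $(H+1)\{1+4/\min(1,s\pi_0)\}\le CL^3N_b$. \qedb

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andoni, A., Laarhoven, T., Razenshteyn, I. and Waingarten, E. (2017). Optimal hashing-based time-space trade-offs for approximate near neighbors. {\it Proc.\ SODA}.
\item Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). A spectral approach for online covariance change point detection. arXiv:2601.22602.
\item Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. {\it Ann.\ Appl.\ Probab.} {\bf 18}, 1848--1869.
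\item Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. {\it Proc.\ STOC}.
\item Cao, Y., Thompson, A., Wang, M. and Xie, Y. (2019). Sketching for sequential change-point detection. {\it EURASIP J.\ Adv.\ Signal Process.} arXiv:1505.06770.
\item Chan, H. P. (2017). Optimal sequential detection in multi-stream data. {\it Ann.\ Statist.} {\bf 45}, 2736--2763.
\item Chen, H. (2019). Sequential change-point detection based on nearest neighbors. {\it Ann.\ Statist.} {\bf 47}, 1381--1407.
\item Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. {\it Proc.\ COLT}. arXiv:1803.01420.
\item Dubiner, M. (2010). Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. {\it IEEE Trans.\ Inform.\ Theory} {\bf 56}, 4166--4179.
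\item Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
\item Gin\'e, E., Lata\l a, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In {\it High Dimensional Probability II}, 13--38. Birkh\"auser.
\item Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. {\it IEEE Trans.\ Inform.\ Theory} {\bf 44}, 2917--2929.
\item Li, L. and Li, J. (2019). Online change-point detection in high-dimensional covariance structure with application to dynamic networks. arXiv:1911.07762; {\it J.\ Mach.\ Learn.\ Res.} {\bf 24} (2023).
\item Lorden, G. (1971). Procedures for reacting to a change in distribution. {\it Ann.\ Math.\ Statist.} {\bf 42}, 1897--1908.
\item Mei, Y. (2010). Efficient scalable schemes for monitoring a large number of data streams. {\it Biometrika} {\bf 97}, 419--433.
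\item {\it Memory-sample tradeoffs in high-dimensional statistics.} Preprint, arXiv:2612.42591.
\item Moen, P. A. J. (2025). A grid-based methodology for fast online changepoint detection. arXiv:2504.09573.
\item Page, E. S. (1954). Continuous inspection schemes. {\it Biometrika} {\bf 41}, 100--115.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. {\it Ann.\ Probab.} {\bf 22}, 1679--1706.
\item Pollak, M. (1985). Optimal detection of a change in distribution. {\it Ann.\ Statist.} {\bf 13}, 206--227.
\item Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. {\it Proc.\ NIPS}.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. {\it Bell System Tech.\ J.} {\bf 41}, 463--501.
\item Valiant, L. G. (1988). Functionality in neural nets. {\it Proc.\ COLT}.
\item Xie, Y. and Siegmund, D. (2013). Sequential multi-sensor change-point detection. {\it Ann.\ Statist.} {\bf 41}, 670--692.
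\end{list}

\end{document}
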